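# Sharp Causal Bounds under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Passive observation gives an agent a partial ancestral graph (PAG) and the distribution from which that graph was learned. This paper determines exactly which interventional rewards are consistent with both, under arbitrary latent confounding. The results require a local condition on the treatments. It holds whenever no possible child of a treatment has a bidirected edge in the PAG, and hence for every intervention when the observed independences are those of a DAG. First, we parameterize the joint identified set of all interventional distributions by a forest and a collection of freely varying conditional probability tables. Second, for a single treatment, we derive sharp bounds in closed form and an exact test for whether an action can be optimal. Third, we show that computing sharp bounds is NP-hard for two treatments, and for one treatment without the local condition, already on fixed PAGs with at most seven vertices.

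## 1 Introduction

An agent choosing among interventions often starts from passive records. A hospital, for example, may hold years of data on treatments and outcomes without knowing the causal diagram. Before experimenting, it needs to know which treatments those records already rule out.

Structural causal bandits use a known diagram to discard interventions (Lee and Bareinboim, 2018). Park and Lee (2026) extend this approach in two directions that concern us. When only a PAG is known, they prune using the graph alone. When prior distributions are available, they prune using reward bounds, which require a known diagram and are not claimed to be sharp. An agent that has learned a PAG, however, also holds the observational distribution. The basic question is what the two imply together.

This question ranges over every diagram in the equivalence class and every latent model on each diagram. Even for one diagram, sharp bounds generally require polynomial optimization over exponentially many response functions. We show that, under a local condition, the union over the whole class has a simple exact description.

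**Contributions.** Our positive results concern *tame* treatments (Definition 2). Every variable is tame if the PAG has no bidirected edges. Such a PAG still permits extensive confounding.

▷ **The identified set.** Theorem 1 describes all interventional distributions jointly. Latent confounding has just one effect: certain variables can detect that a treatment was overridden, and they may then behave arbitrarily.

▷ **Closed-form sharp bounds.** For one treatment, Theorem 2 expresses the identified set of the reward vector as a union of at most $1+n2^d$ boxes. Here $n$ is the number of variables and $d$ is a maximum in-degree. Each endpoint is given by a backward recursion, and Corollary 2 identifies exactly the actions that can be discarded.

▷ **Limits.** Theorem 3 shows that efficient computation fails, unless P = NP, if we allow a second treatment or drop tameness.

**Relation to earlier work.** Natural bounds are due to Robins (1989) and Manski (1990). For a known diagram, sharp bounds can be expressed as linear or polynomial programs (Balke and Pearl, 1997; Zhang, Tian and Bareinboim, 2022; Duarte et al., 2024). Under Markov equivalence, Maathuis et al. (2009) list the possible effects when there are no latent confounders, and Jaber et al. (2019) characterize point identification from a PAG.

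The closest work is Bellot (2024). It proves the validity of analytical bounds for arbitrary PAGs, shows that many diagrams in a class are redundant, and suggests that enumerating the rest may be intractable. Our results give the exact identified set for tame treatments, with no such enumeration for a single treatment. Lemma 5 follows the idea of Bellot's reduction. Our forests are related to the construction of Park and Lee (2026), which confounds each selected parent with one chosen child. Evans (2023) characterizes the latent models that are observationally equivalent to a DAG, whereas our concern is their interventional behavior.

**Organization.** Section 2 fixes the setting. Sections 3–5 present the three results, and Section 6 concludes. The appendix states the background results and proves Theorem 1.

## 2 Causal and Graphical Preliminaries

### 2.1 Structural Causal Models

The observed variables $\mathbf V$ have finite domains, and $Y\in\mathbf V$ is a real-valued reward. A structural causal model (SCM) generates each $V$ by a mechanism $f_V$ of its parents and of exogenous variables $\mathbf U$. The exogenous variables are mutually independent, have arbitrary distributions, and may be read by any number of mechanisms.

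An SCM *conforms* to an acyclic diagram $\mathcal G$ if every observed argument of $f_V$ is a parent of $V$, and any two mechanisms sharing an exogenous variable are joined by a bidirected edge. A *c-component* is a connected component of the bidirected edges. The operators $\mathrm{Pa}$ and $\mathrm{An}$ extend to sets by union, and $V\in\mathrm{An}(V)$.

Write $f_V(\mathbf v,\mathbf U)$ for the output of $f_V$ when its parents take their values in $\mathbf v$. For $\mathbf S\subseteq\mathbf V$, define

$$
q_{\mathbf S}(\tilde{\mathbf v}\,\Vert\,\mathbf v)=\Pr\{f_V(\mathbf v,\mathbf U)=\tilde v_V\text{ for all }V\in\mathbf S\}.
$$

Thus $\mathbf v$ lists inputs and $\tilde{\mathbf v}$ lists outputs, as in the node splitting of Richardson and Robins (2013). The observational distribution is $q_{\mathbf V}(\mathbf v\Vert\mathbf v)$.

### 2.2 Ancestral Graphs

A *collider path* has only colliders as interior vertices. It is *inducing* if each of them is an ancestor of an endpoint. The maximal ancestral graph (MAG) of a diagram joins two vertices when an inducing path connects them, with a tail at a vertex exactly when it is an ancestor of the other. A diagram and its MAG have the same m-separations (Richardson and Spirtes, 2002).

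Fix a PAG $\mathcal P$ without selection bias, representing a class $[\mathcal P]$ of Markov equivalent MAGs. We use the following notation.

- $\mathrm{Pa}^\circ(V)$ is the set of $W$ with $W\to V$ or $W\circ\!\!\to V$ in $\mathcal P$.
- A *circle component* is a connected component of the edges $\circ\!\!-\!\!\circ$.
- $\mathbf K_V$ is the c-component of $V$ in $\mathcal P$. The vertex $V$ is *free* if $\mathbf K_V=\{V\}$.
- A *canonical MAG* is obtained by turning each $\circ\!\!\to$ into $\to$ and orienting each circle component acyclically without unshielded colliders.

By Lemma 1, canonical MAGs belong to $[\mathcal P]$, and the vertices of a circle component share their set $\mathrm{Pa}^\circ$ and their bidirected neighbors. Hence each c-component with at least two vertices is a union of circle components.

Fix the manipulable variables, or *treatments*, $\mathbf X\subseteq\mathbf V\setminus\{Y\}$. Let $\mathbf A$ be the set of possible ancestors of $\mathbf X\cup\{Y\}$. It is the smallest union of circle components that contains $\mathbf X\cup\{Y\}$ and is closed under $\mathrm{Pa}^\circ$.

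Order the circle components so that those in $\mathbf A$ come first and each $\mathrm{Pa}^\circ(V)$ precedes the component of $V$. Such an order exists, since a cycle of components would give a directed cycle in a canonical MAG. Every topological order $\prec$ below lists the components consecutively in this order.

### 2.3 Compatible Models

**Definition 1 (Compatibility).** Given a strictly positive distribution $P(\mathbf V)$, an SCM is *compatible* if it induces $P$ and conforms to a diagram whose MAG lies in $[\mathcal P]$.

We assume that a compatible SCM exists. If $P$ is faithful to $\mathcal P$, the compatible SCMs are exactly the faithful SCMs that induce $P$. The *identified set* of a quantity is its range over compatible SCMs.

The *kernel* of an SCM is $q=q_{\mathbf A}$, restricted to pairs $(\tilde{\mathbf v},\mathbf v)$ that agree outside $\mathbf X$. It determines the distribution of $\mathbf A$ under every intervention on $\mathbf W\subseteq\mathbf X$. In particular,

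$$
\mu_{\mathbf w}=\mathbb E[Y\mid do(\mathbf w)]=\sum y\,q(\tilde{\mathbf v}\Vert\mathbf v),
\tag{1}
$$

where the sum is over assignments to $\mathbf A$ with $\mathbf v_{\mathbf W}=\mathbf w$ and $\tilde{\mathbf v}=\mathbf v$ outside $\mathbf W$. Here $\tilde{\mathbf v}_{\mathbf W}$ records the natural values that the intervention overrides.

For a c-component $\mathbf K$ of $\mathcal P$ with $|\mathbf K|\ge2$, let

$$
Q[\mathbf K](\mathbf v)=\prod_{\mathbf O\subseteq\mathbf K\cap\mathbf A}P(\mathbf v_{\mathbf O}\mid\mathbf v_{\prec\mathbf O}),
$$

where $\mathbf O$ ranges over circle components. By Lemma 4, this known function depends only on $\mathbf K\cup\mathrm{Pa}^\circ(\mathbf K)$.

**Example 1 (Treatment and biomarker).** Let $P$ be faithful to the DAG in which $W_1,W_2$ are parents of both a treatment $X$ and a biomarker $Z$, with further edges $X\to Z$, $X\to Y$ and $Z\to Y$. Its PAG has the edges

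$$
W_i\circ\!\!\to X,\qquad W_i\circ\!\!\to Z,\qquad X\circ\!\!-\!\!\circ Z,\qquad X\to Y\leftarrow Z.
$$

The data do not reveal whether $Z$ is a cause of treatment, an effect of treatment, or confounded with it.

## 3 The Identified Set under Markov Equivalence

This section describes the kernels of all compatible SCMs. We begin with the condition on the treatments.

**Definition 2 (Tame treatment).** A treatment $X$ is *tame* if:

- **(T1)** every edge of $\mathcal P$ between $X$ and a vertex of $\mathbf K_X\cap\mathbf A$ has an arrowhead at $X$; and
- **(T2)** every $V\in\mathbf A$ with $\mathbf K_X\cup\mathrm{Pa}^\circ(\mathbf K_X)\subseteq\mathrm{Pa}^\circ(V)$ is free.

Both conditions hold if all possible children of $X$ in $\mathbf A$ are free. The rest of the PAG is unrestricted.

In a canonical MAG $\mathcal M$, a vertex $V$ *covers* a c-component $\mathbf K$ if $\mathbf K\cup\mathrm{Pa}(\mathbf K)\subseteq\mathrm{Pa}(V)$. If $\mathbf K$ also avoids the circle component of $V$, then $\mathbf K$ and its parents lie in earlier components, so

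$$
\mathbf K\cup\mathrm{Pa}(\mathbf K)\subseteq\mathrm{Pa}^\circ(V).
\tag{2}
$$

**Definition 3 (Heir forest).** An *heir forest* on $\mathcal M$ is a partial map $h$ that assigns to a c-component $\mathbf K$ a free vertex $h(\mathbf K)\in\mathbf A$ covering it. The *heirs* of $\mathbf K$ are $h(\mathbf K),\,h(\{h(\mathbf K)\}),\ldots$, for as long as these are defined. For a free vertex $V$, set

$$
\mathbf T_V=\{X\in\mathbf X: V\text{ is an heir of }\mathbf K_X\}.
$$

Every heir of $\mathbf K$ covers $\mathbf K$, so $\mathbf T_V\subseteq\mathrm{Pa}(V)$. An heir of $\mathbf K_X$ that shares the noise of $X$ can compute the natural value of $X$ and compare it with the value received. Observational data never show its response to a disagreement. The next theorem says that these responses account for all remaining uncertainty once $\mathcal M$ is chosen.

**Theorem 1 (Characterization of the identified set).** *Suppose that every treatment is tame. A function $q$ is the kernel of a compatible SCM if and only if there are a canonical MAG $\mathcal M$, an heir forest $h$ on $\mathcal M$, and conditional distributions $\kappa_V$ such that*

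$$
q(\tilde{\mathbf v}\Vert\mathbf v)=\prod_{|\mathbf K|\ge2}Q[\mathbf K](\tilde{\mathbf v}_{\mathbf K},\mathbf v_{\mathbf V\setminus\mathbf K})\prod_{V\in\mathbf A\text{ free}}\kappa_V\big(\tilde v_V\mid\mathbf v_{\mathrm{Pa}(V)},\tilde{\mathbf v}_{\mathbf T_V}\big),
\tag{3}
$$

*subject only to*

$$
\kappa_V(\,\cdot\mid\mathbf v_{\mathrm{Pa}(V)},\mathbf t)=P(\,\cdot\mid\mathbf v_{\mathrm{Pa}(V)})\qquad\text{whenever }\mathbf t=\mathbf v_{\mathbf T_V}.
\tag{4}
$$

The proof is given in Appendix A.2. The description has no latent variables, and the size of $\kappa_V$ is at most the square of the size of the observational table of $V$.

**Corollary 1.** *If every treatment is tame, the sharp bounds on $\mu_{\mathbf w}$ are the minimum and maximum of (1) over the finitely many triples $(\mathcal M,h,\kappa)$ in which every row not fixed by (4) is a point mass.*

*Proof of Corollary 1.* By (1) and (3), $\mu_{\mathbf w}$ is affine in each such row, and these rows range independently over simplices. ∎

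Because Theorem 1 is joint over all interventions, it also accommodates experiments on the treatments. Each known interventional distribution of $\mathbf A$ adds polynomial equations on $\kappa$, and the resulting description remains exact.

## 4 Sharp Bounds for a Single Treatment

Throughout this section, $\mathbf X=\{X\}$ and $X$ is tame. We eliminate the search over MAGs and solve the optimization over $\kappa$.

### 4.1 Cascades

For a vertex set $\mathbf C_i$, write $\mathbf Z_i=\mathrm{Pa}^\circ(\mathbf C_i)\setminus\mathbf C_i$ and $\mathbf H_i=\mathbf Z_i\cup\mathbf C_i$. A *free clique* is a nonempty set of pairwise adjacent free vertices within one circle component of $\mathbf A$.

**Definition 4 (Cascade).** A *cascade* is a sequence $\mathcal C=(\mathbf C_0,\ldots,\mathbf C_k)$, with $k\ge0$, such that:

1. $\mathbf C_0$ is a free clique containing $X$ if $X$ is free, and $\mathbf C_0=\mathbf K_X$ otherwise;
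2. for $i\ge1$, $\mathbf C_i$ is a free clique and $\mathbf H_{i-1}\subseteq\mathbf Z_i$.

Given a cascade, define

$$
\bar g_k(\mathbf h_k)=\mathbb E[Y\mid\mathbf h_k],\qquad
\bar g_{i-1}(\mathbf h_{i-1})=\sum_{\mathbf z_i}P(\mathbf z_i\mid\mathbf h_{i-1})\max_{\mathbf c_i}\bar g_i(\mathbf z_i,\mathbf c_i).
\tag{5}
$$

All quantities are observational. The recursion has the same form as backward induction for dynamic treatment regimes (Murphy, 2003). If $X$ is free, set

$$
u_x^{\mathcal C}=\mathbb E[Y\mathbb 1\{X=x\}]+\sum_{\mathbf z_0}P(\mathbf z_0,X\ne x)\max_{\mathbf c_0:\,X=x}\bar g_0(\mathbf z_0,\mathbf c_0).
\tag{6}
$$

Otherwise, let $\rho_{x'}(\mathbf h_0)=Q[\mathbf K_X](\mathbf h_0^{x'})/Q[\mathbf K_X](\mathbf h_0)$, where $\mathbf h_0^{x'}$ replaces the value of $X$ by $x'$, and set

$$
u_x^{\mathcal C}=\mathbb E[Y\mathbb 1\{X=x\}]+\sum_{x'\ne x}\ \sum_{\mathbf h_0:\,X=x}P(\mathbf h_0)\,\rho_{x'}(\mathbf h_0)\,\bar g_0(\mathbf h_0).
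\tag{7}
$$

Define $\underline g_i$ and $\ell_x^{\mathcal C}$ by replacing every maximum with a minimum.

**Theorem 2 (Closed-form sharp bounds).** *The identified set of the reward vector $(\mu_x)_x$ is*

$$
\bigcup_{\mathcal C}\ \prod_x\,[\ell_x^{\mathcal C},u_x^{\mathcal C}].
$$

*The identified set of each $\mu_x$ is the interval $[\min_{\mathcal C}\ell_x^{\mathcal C},\ \max_{\mathcal C}u_x^{\mathcal C}]$.*

*Proof of Theorem 2.* Fix $(\mathcal M,h,\kappa)$ as in Theorem 1. If $X$ is free, write $\rho_{x'}=P(x'\mid\mathbf v_{\mathrm{Pa}(X)})/P(x\mid\mathbf v_{\mathrm{Pa}(X)})$. For $v_X=x$ and $\tilde v_X=x'$, comparing (3) with $q(\mathbf v\Vert\mathbf v)=P(\mathbf v_{\mathbf A})$ gives

$$
q(\tilde{\mathbf v}\Vert\mathbf v)=P(\mathbf v_{\mathbf A})\,\rho_{x'}\prod_{V\text{ heir of }\mathbf K_X}\frac{\kappa_V(v_V\mid\mathbf v_{\mathrm{Pa}(V)},x')}{P(v_V\mid\mathbf v_{\mathrm{Pa}(V)})}.
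\tag{8}
$$

The terms with $x'=x$ contribute $\mathbb E[Y\mathbb 1\{X=x\}]$ to $\mu_x$.

**Step 1: Extract a cascade.** Mark the heirs of $\mathbf K_X$, and mark $X$ if it is free. In each circle component $\mathbf O$ containing a marked vertex, take the last marked vertex $L$ and form $(\mathrm{Pa}(L)\cup\{L\})\cap\mathbf O$. This set is a clique because the orientation of $\mathbf O$ has no unshielded collider. List these cliques in order, preceded by $\mathbf K_X$ if $X$ is not free.

Each heir covers $\mathbf K_X$ and all earlier heirs. By (2), the list is therefore a cascade $\mathcal C$, and it does not depend on $x$. The covering property also places every marked vertex in some $\mathbf C_i$. Its parents are exactly $\mathbf Z_i$ and the earlier vertices of $\mathbf C_i$.

**Step 2: Bound the reward.** Fix $x'\ne x$. Let $R_i(\mathbf h_i)$ be the product of the ratios in (8) over the heirs in $\mathbf C_i$. For $i\ge1$, multiplication by $R_i$ replaces some factors in the chain-rule expansion of $P(\mathbf c_i\mid\mathbf z_i)$ by the corresponding $\kappa_V$. Hence $P(\mathbf c_i\mid\mathbf z_i)R_i$ is a probability distribution over $\mathbf c_i$.

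Set $\Phi_i(\mathbf h_i)=\mathbb E[Y\prod_{j>i}R_j\mid\mathbf h_i]$ for assignments with $X=x$. Since $\mathbf H_{i-1}\subseteq\mathbf Z_i$,

$$
\Phi_{i-1}(\mathbf h_{i-1})=\sum_{\mathbf z_i}P(\mathbf z_i\mid\mathbf h_{i-1})\sum_{\mathbf c_i}P(\mathbf c_i\mid\mathbf z_i)\,R_i(\mathbf h_i)\,\Phi_i(\mathbf h_i).
$$

Backward induction gives $\underline g_i\le\Phi_i\le\bar g_i$. The contribution of $x'$ to $\mu_x$ is $\sum_{\mathbf h_0:X=x}P(\mathbf h_0)\rho_{x'}R_0\Phi_0$.

If $X$ is not free, then $R_0=1$, and summing over $x'\ne x$ gives $\ell_x^{\mathcal C}\le\mu_x\le u_x^{\mathcal C}$. If $X$ is free, multiplication by $\rho_{x'}$ replaces the chain-rule factor of $X$ by $P(x'\mid\mathbf v_{\mathrm{Pa}(X)})$. Summing out $\mathbf C_0\setminus\{X\}$ in reverse order yields

$$
\sum_{\mathbf c_0:\,X=x}P(\mathbf c_0\mid\mathbf z_0)\,\rho_{x'}R_0=P(x'\mid\mathbf z_0).
$$

The weights are nonnegative, so the same inequalities follow from (6).

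**Step 3: Attain every point of a box.** Fix a cascade. Its free cliques lie in distinct circle components. By Lemma 3, some canonical MAG places each of them first in its component, with $X$ first if it is free.

List the vertices of these cliques other than $X$ in order. The first covers $\mathbf K_X$, and each later vertex covers its predecessor, so the list defines an heir forest. For $x'\ne x$, the tables $\kappa_V$ can implement any conditional distribution of $\mathbf C_i\setminus\{X\}$ given $\mathbf z_i$, for each free clique $\mathbf C_i$. Choosing the maximizers in (5) and (6) attains $u_x^{\mathcal C}$, and choosing the minimizers attains $\ell_x^{\mathcal C}$. Continuous interpolation attains every value between them.

Since $X$ is a parent of every heir, different values of $x$ use disjoint rows of $\kappa$. These choices can therefore be made simultaneously.

**Step 4: The intervals overlap.** In Step 3, take every row of $\kappa$ to be observational. If $X$ is free, then $\mu_x=\sum_{\mathbf z_0}P(\mathbf z_0)\mathbb E[Y\mid x,\mathbf z_0]$, where $\mathbf Z_0=\mathrm{Pa}^\circ(X)$. Otherwise, $\mu_x=\sum_{x'}\mathbb E[Y\mathbb 1\{X=x\}\rho_{x'}]$. Neither value depends on the cascade. The intervals $[\ell_x^{\mathcal C},u_x^{\mathcal C}]$ thus share a point, and their union is an interval. ∎

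**Computational cost.** Fix one canonical MAG, let $d$ be the largest in-degree of a free vertex, and let $n=|\mathbf V|$. The free vertices of a cascade determine it and are pairwise adjacent. If there are any, they consist of one vertex and some of its parents. Hence there are at most $1+n2^d$ cascades, and they can be listed by testing these subsets.

Each cascade requires only the marginal of $\mathbf H_k\cup\{Y\}$, where $|\mathbf H_k|\le d+1$ whenever $\mathbf C_k$ is a free clique. If every variable has at least two values, the total time is polynomial in the size of the table of $P$.

### 4.2 Exact Action Pruning

**Corollary 2.** *Among the interventions on $X$, the action $do(x)$ is optimal in some compatible SCM if and only if some cascade satisfies*

$$
u_x^{\mathcal C}\ge\ell_{x'}^{\mathcal C}\qquad\text{for every }x'\ne x.
$$

*It is uniquely optimal in some compatible SCM if and only if some cascade satisfies all these inequalities strictly.*

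*Proof of Corollary 2.* Within a box, every difference $\mu_x-\mu_{x'}$ is maximized by taking $\mu_x=u_x^{\mathcal C}$ and $\mu_{x'}=\ell_{x'}^{\mathcal C}$ for all $x'\ne x$. Apply Theorem 2. ∎

An action that fails the first test can be removed before interaction. Removing an action that passes the strict test causes linear regret in some compatible SCM.

**Example 1 (Continued).** The cascades are $(\{X\})$ and $(\{X,Z\})$. The box of the second contains that of the first, so the sharp upper bound is

$$
\mathbb E[Y\mathbb 1\{X=x\}]+P(X\ne x)\max_z\mathbb E[Y\mid x,z].
$$

The sharp lower bound uses the minimum. Suppose that the variables are binary, $P(X=1)=0.5$, $P(Z=1\mid x)=0.4+0.2x$, and $\mathbb E[Y\mid x,z]=0.3+0.3x+0.1z$.

| Method | $\mu_0$ | $\mu_1$ |
|---|---|---|
| Natural bounds | $[0.17,0.67]$ | $[0.33,0.83]$ |
| Factorwise bounds of Park and Lee (2026), given the DAG with $X\leftrightarrow Z$ added | $[0.17,0.52]$ | $[0.33,0.98]$ |
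| Theorem 2, given only the PAG | $[0.32,0.37]$ | $[0.63,0.68]$ |

Only the sharp bounds establish that $do(X=1)$ is the better treatment.

## 5 Limits of Efficient Computation

We now show that neither restriction in Section 4 can be dropped while retaining its running time. The PAG is fixed, and the input consists of the domains and a rational table $P$ for which a compatible SCM exists. As in Definition 1, faithfulness is not required.

**Theorem 3.** *Computing the sharp upper bound on a mean reward is NP-hard in each of the following cases:*

1. *two treatments, on a fixed seven-vertex PAG without bidirected edges;*
2. *one treatment that is not tame, on a fixed six-vertex PAG.*

*Proof of Theorem 3.* We reduce from MAX-CUT (Garey et al., 1976), written in the standard way as a two-player XOR game (see Cleve et al., 2004, for such games). Consider a graph with $m$ edges, $r$ vertices and maximum cut size $c$. Let $J$ be its signed edge–vertex incidence matrix. Then

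$$
\max_{a\in[-1,1]^m,\ b\in[-1,1]^r}\ \sum_{s,t}J_{st}a_sb_t=\max_{b\in\{\pm1\}^r}\sum_{\text{edges }\{t,t'\}}|b_t-b_{t'}|=2c.
\tag{9}
$$

Let $X_1,X_2$ be uniform bits, $B_1,B_2$ uniform signs, $W_1$ a uniform edge and $W_2$ a uniform vertex, all independent. Given these variables, let $Y$ be Bernoulli with mean $\frac12+\frac14B_1B_2J_{W_1W_2}$.

**Case 1.** Take the DAG with $X_i\to B_i\leftarrow W_i$ and $B_i\to Y\leftarrow W_i$ for $i=1,2$. Every arrowhead belongs to an unshielded collider, so this DAG is the only canonical MAG of its class. Only $B_i$ covers $\{X_i\}$, and no vertex covers $\{B_i\}$. By Theorem 1, the attainable rewards under $do(x_1,x_2)$ are

$$
\frac12+\frac1{4mr}\sum_{s,t}J_{st}\,\frac{a_s}2\,\frac{b_t}2,\qquad a_s,b_t\in[-1,1].
$$

Here $a_s$ and $b_t$ are the means of the unconstrained rows of $\kappa_{B_1}$ and $\kappa_{B_2}$. By (9), the sharp upper bound is $\frac12+\frac c{8mr}$.

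**Case 2.** Delete $X_2$ and add $B_1\leftrightarrow B_2$. The result is a MAG whose arrowheads again all belong to unshielded colliders, so it is the only canonical MAG of its class. The treatment $X_1$ violates (T2) at $B_1$.

By Lemma 5, every compatible SCM conforms to a diagram over this MAG, in the terminology of Appendix A.2. All vertices are ancestors of $Y$, and $X_1$ is not its parent. Lemma 6(a) therefore excludes $X_1$ from the c-component of $Y$. By (10) and Lemma 4(b), the conditional distribution of $Y$ given its parents is unchanged by $do(x_1)$. Hence

$$
\mu_{x_1}=\tfrac12+\tfrac14\,\mathbb E[B_1B_2J_{W_1W_2}\mid do(x_1)].
$$

Units whose natural treatment is $x_1$ contribute zero to the last expectation, by the choice of $P$.

Let $\Lambda$ collect the exogenous variables read by both $B_1$ and $B_2$. Nonadjacent vertices share no exogenous variable. Thus $\Lambda$, $W_1$, $W_2$ and the natural treatment are mutually independent, and the groups $\{X_1,W_1,B_1\}$ and $\{W_2,B_2\}$ are independent given $\Lambda$. The remaining units therefore contribute

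$$
\frac1{2mr}\,\mathbb E\sum_{s,t}J_{st}\,a_s(\Lambda)\,b_t(\Lambda)\le\frac c{mr},
$$

where $a_s(\Lambda)$ and $b_t(\Lambda)$ are the corresponding conditional means of $B_1$ and $B_2$.

For equality, take optimal sign vectors $a,b$ in (9), let $\Lambda$ be a uniform sign, and set $B_2=\Lambda b_{W_2}$. Let $B_1$ read the noise of $X_1$. It returns a private uniform sign if its input equals the natural treatment, and $\Lambda a_{W_1}$ otherwise. This SCM induces $P$. The added edge $X_1\leftrightarrow B_1$ preserves the MAG, since it can only be an end edge of a path and can be replaced there by $X_1\to B_1$. The sharp upper bound is thus $\frac12+\frac c{4mr}$. ∎

## 6 Conclusion

For tame treatments, a PAG and its observational distribution determine an explicit set of interventional distributions. In particular, this settles what faithfulness alone implies about interventions when the observed independences are those of a DAG. For one treatment, the sharp bounds and the possibly optimal actions follow from a backward recursion.

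These conclusions assume finite domains, a positive population distribution, the correct PAG and no selection bias. Theorem 3 exhibits hard graphs, but does not show that every treatment that is not tame gives a hard problem. A classification of those treatments remains open, as does an extension to source environments with changed mechanisms.

## Appendix A: Supporting Results

### A.1 Background Results

**Lemma 1** (Zhang, 2006, Lemma 3.3.2; Zhang, 2008, Lemma 4.1 and Theorem 2). *Two vertices in the same circle component of $\mathcal P$ have the same set $\mathrm{Pa}^\circ$ and the same bidirected neighbors, and any edge between them is a circle edge. Circle components are chordal. Every canonical MAG is a member of $[\mathcal P]$.*

**Lemma 2** (Zhang and Spirtes, 2005, Proposition 2). *For every MAG in $[\mathcal P]$, some MAG in $[\mathcal P]$ contains all its directed edges and has only invariant bidirected edges.*

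The latter MAG is canonical, because unshielded colliders are invariant.

**Lemma 3** (Tarjan and Yannakakis, 1984). *Orienting a chordal graph along a maximum cardinality search order creates no unshielded collider. Such a search can begin with any clique, listed in any order.*

**Lemma 4** (Tian and Pearl, 2002; Richardson, 2003). *Fix a diagram $\mathcal G$, a topological order and a positive $P$. Let $\mathbf D_V$ be the c-component of $V$ in the subgraph on $V$ and its predecessors.*

(a) *If $P$ obeys the m-separations of $\mathcal G$, then $P(v_V\mid\mathbf v_{\prec V})$ depends only on $\mathbf D_V\cup\mathrm{Pa}(\mathbf D_V)$.*

(b) *If an SCM conforming to $\mathcal G$ induces $P$, then*

$$
P(v_V\mid\mathbf v_{\prec V})=\frac{q_{\mathbf D_V}(\mathbf v\Vert\mathbf v)}{q_{\mathbf D_V\setminus\{V\}}(\mathbf v\Vert\mathbf v)},
$$

*and $q_{\mathbf K}(\mathbf v\Vert\mathbf v)=\prod_{V\in\mathbf K}P(v_V\mid\mathbf v_{\prec V})$ for every union $\mathbf K$ of c-components of $\mathcal G$.*

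### A.2 Omitted Proofs

A diagram is *over* a canonical MAG $\mathcal M$ if it is obtained by adding bidirected edges to $\mathcal M$ and has no inducing path between vertices nonadjacent in $\mathcal M$. Its MAG is then $\mathcal M$, and the two graphs have the same parents and ancestors.

We use the following fact twice. A walk between distinct vertices whose interior occurrences are all colliders yields a collider path after its closed subwalks are deleted.

#### A.2.1 Diagrams over a Canonical MAG

**Lemma 5.** *Every compatible SCM conforms to a diagram over a canonical MAG.*

*Proof of Lemma 5.* Let the SCM conform to $\mathcal G$, with MAG $\mathcal M'\in[\mathcal P]$. By Lemma 2, a canonical $\mathcal M$ contains the directed edges of $\mathcal M'$, and hence those of $\mathcal G$. We show that $\mathcal G\cup\mathcal M$ is over $\mathcal M$.

Take an inducing path in $\mathcal G\cup\mathcal M$ between $V$ and $W$. The set $\mathbf L$ of their ancestors in $\mathcal M$ is ancestral in both $\mathcal M$ and $\mathcal G$. Replace each edge of $\mathcal M$ on the path by an inducing path of $\mathcal G$, which lies in $\mathbf L$.

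This replacement preserves arrowheads. Indeed, an arrowhead of $\mathcal M$ is also an arrowhead of $\mathcal M'$, whereas an inducing path with a tail at one endpoint makes that endpoint an ancestor of the other. We thus obtain a collider path between $V$ and $W$ in $\mathcal G[\mathbf L]$.

Within an ancestral set $\mathbf L$, such a path exists exactly when $V$ and $W$ are m-connected given $\mathbf L\setminus\{V,W\}$. By Markov equivalence, $\mathcal M[\mathbf L]$ also contains one. It is inducing, so $V$ and $W$ are adjacent by maximality. ∎

**Lemma 6.** *Let $\mathcal G$ be over $\mathcal M$, and let $\mathbf S_V$ be the c-component of $V$ in $\mathcal G[\mathrm{An}(V)]$.*

(a) *$\mathbf S_V\cup\mathrm{Pa}(\mathbf S_V)\subseteq\mathrm{Pa}(V)\cup\{V\}$.*

(b) *Suppose that a bidirected edge of $\mathcal G$ joins $W\notin\mathbf S_V$ to $\mathbf S_V$. Then either $W\in\mathbf K_V$, or $V\to W$ and $V\in\mathbf S_W$.*

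(c) *If $\mathbf S_V$ meets a c-component $\mathbf K\ne\mathbf K_V$ of $\mathcal M$, then $\mathbf K\subseteq\mathbf S_V$ and $V$ covers $\mathbf K$.*

*Proof of Lemma 6.* (a) Every vertex of $\mathbf S_V\cup\mathrm{Pa}(\mathbf S_V)$ other than $V$ has a collider path to $V$ within $\mathrm{An}(V)$. It is therefore adjacent to $V$ in $\mathcal M$. Being an ancestor of $V$, it is a parent.

(b) The bidirected path from $W$ to $V$ through $\mathbf S_V$ is inducing, so the two vertices are adjacent in $\mathcal M$. Also $W\notin\mathrm{An}(V)$, since $W\notin\mathbf S_V$. Their edge is thus $V\leftrightarrow W$ or $V\to W$. In the second case, the same path lies in $\mathrm{An}(W)$, giving $V\in\mathbf S_W$.

(c) If $\mathbf K\not\subseteq\mathbf S_V$, then $\mathcal M$ has an edge $L\leftrightarrow W$ with $L\in\mathbf K\cap\mathbf S_V$ and $W\in\mathbf K\setminus\mathbf S_V$. Part (b) gives $V\to W$. Then $L$ is an ancestor of $W$, which is impossible in an ancestral graph. Hence $\mathbf K\subseteq\mathbf S_V$, and (a) shows that $V$ covers $\mathbf K$. ∎

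#### A.2.2 Removing Confounding between c-Components

The next lemma preserves the observational distribution only. It uses a resampling argument of the kind that Evans (2016) applies to splitting latent variables.

**Lemma 7.** *Suppose that an SCM inducing $P$ conforms to a diagram over $\mathcal M$. Then some SCM inducing $P$ conforms to a diagram over $\mathcal M$ with the same c-components as $\mathcal M$.*

*Proof of Lemma 7.* Call a bidirected edge *crossing* if it joins different c-components of $\mathcal M$. Write $\mathbf K\lhd\mathbf K'$ if a vertex of $\mathbf K'$ covers $\mathbf K$. This relation is transitive and irreflexive. Choose a minimal $\mathbf K$ among the c-components incident to crossing edges, and let $\mathbf N$ contain the other endpoints of those edges at $\mathbf K$.

Consider a crossing edge $L\leftrightarrow W$ with $L\in\mathbf K$. Its endpoints are joined by a directed edge of $\mathcal M$. If $W\to L$, then $W\in\mathbf S_L$, and Lemma 6(c) gives $\mathbf K_W\lhd\mathbf K$, contradicting minimality. Hence $L\to W$, and the same lemma shows that $W$ covers $\mathbf K$.

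**Changing the SCM.** Let $\mathbf U_{\mathbf K}$ be the exogenous variables read within $\mathbf K$. Only mechanisms in $\mathbf K\cup\mathbf N$ read them. For each assignment $\mathbf z$ to $\mathbf K\cup\mathrm{Pa}(\mathbf K)$, the event

$$
\mathcal E_{\mathbf z}=\{f_L(\mathbf z,\mathbf U)=z_L\text{ for all }L\in\mathbf K\}
$$

has positive probability because $P>0$. Introduce a new independent exogenous variable $(\mathbf U'_{\mathbf z})_{\mathbf z}$, where $\mathbf U'_{\mathbf z}$ has the distribution of $\mathbf U_{\mathbf K}$ given $\mathcal E_{\mathbf z}$. Each $W\in\mathbf N$ now reads $\mathbf z$ from its parents and uses $\mathbf U'_{\mathbf z}$ in place of $\mathbf U_{\mathbf K}$.

Consider an assignment $\mathbf v$ extending $\mathbf z$. Its new probability is $\Pr(\mathcal E_{\mathbf z})$ times the original conditional probability, given $\mathcal E_{\mathbf z}$, that the other mechanisms return $\mathbf v$. This product equals $P(\mathbf v)$.

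**Changing the diagram.** Delete the crossing edges at $\mathbf K$ and join the vertices of $\mathbf N$ pairwise by bidirected edges. Each new edge $W\leftrightarrow W'$ can be replaced by an old bidirected path through $\mathbf K\subseteq\mathrm{An}(W)$. Any inducing path in the new diagram therefore yields one in the old diagram, so the new diagram is over $\mathcal M$.

Fewer c-components are now incident to crossing edges. Repeating the construction removes all such edges. ∎

#### A.2.3 Proof of Theorem 1

**(Only if)** By Lemma 5, a compatible SCM conforms to a diagram $\mathcal G$ over a canonical $\mathcal M$. Fix a topological order, and define $\mathbf D_V$ and $\mathbf S_V$ in $\mathcal G$ as in Lemmas 4 and 6. Distinct c-components of an induced subgraph read disjoint exogenous variables. The chain rule therefore gives

$$
q(\tilde{\mathbf v}\Vert\mathbf v)=\prod_{V\in\mathbf A}k_V,\qquad
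k_V=\frac{q_{\mathbf D_V}(\tilde{\mathbf v}\Vert\mathbf v)}{q_{\mathbf D_V\setminus\{V\}}(\tilde{\mathbf v}\Vert\mathbf v)}.
\tag{10}
$$

When a denominator vanishes, let $k_V$ be uniform in $\tilde v_V$. An earlier factor is then zero.

**Step 1: Decompose $\mathbf D_V$.** We claim that

$$
\mathbf D_V=\bigcup_{L\in\mathbf K_V\cap\mathbf D_V}\mathbf S_L.
\tag{11}
$$

The union contains $V$ and is contained in $\mathbf D_V$. If it were smaller, some $W\in\mathbf D_V$ outside it would have a bidirected edge to one of the sets $\mathbf S_L$. Since $W\in\mathbf S_W$, we would have $W\notin\mathbf K_V$. Lemma 6(b) would give $L\in\mathbf S_W$, and Lemma 6(c) would give $\mathbf K_V\subseteq\mathbf S_W$. Then $V$ would be an ancestor of its predecessor $W$, a contradiction.

**Step 2: Vertices that are not free.** Let $V\in\mathbf A$ not be free. We first show that no treatment $X$ lies in $\mathbf D_V\cap\mathrm{Pa}(\mathbf D_V)$. Otherwise, (11) gives $L,L'\in\mathbf K_V\cap\mathbf A$ with $X\in\mathrm{Pa}(\mathbf S_L)$ and $X\in\mathbf S_{L'}$. Acyclicity and Lemma 6(a) give $X\to L$, so (T1) implies $\mathbf K_X\ne\mathbf K_V$. By Lemma 6(c), $L'$ covers $\mathbf K_X$. Since the circle component of $L'$ lies in $\mathbf K_V$, (2) applies. Condition (T2) then makes $L'$ free, a contradiction.

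Let $\mathbf w$ equal $\tilde{\mathbf v}$ on $\mathbf D_V$ and $\mathbf v$ elsewhere. We have shown that $\mathbf w=\mathbf v$ on $\mathrm{Pa}(\mathbf D_V)$. Lemma 4(b) thus gives $k_V=P(w_V\mid\mathbf w_{\prec V})$.

Let $\mathbf E_V\subseteq\mathbf D_V\cap\mathbf K_V$ be the analogue of $\mathbf D_V$ in $\mathcal M$. By Lemma 4(a), this conditional probability depends only on $\mathbf E_V\cup\mathrm{Pa}(\mathbf E_V)$. A treatment in $\mathrm{Pa}(\mathbf E_V)$ lies outside $\mathbf D_V$, as just shown, and outside $\mathbf K_V$, by (T1). We may therefore replace $\mathbf w$ by $(\tilde{\mathbf v}_{\mathbf K_V},\mathbf v_{\mathbf V\setminus\mathbf K_V})$. Multiplying over $V\in\mathbf K\cap\mathbf A$ gives the factor $Q[\mathbf K]$ in (3).

**Step 3: Free vertices.** For a free $V\in\mathbf A$, (11) gives $\mathbf D_V=\mathbf S_V$. Set $\mathbf T_V=(\mathbf X\cap\mathbf S_V)\setminus\{V\}$. By Lemma 6(a), $k_V$ is a distribution in $\tilde v_V$ that depends only on $\mathbf v_{\mathrm{Pa}(V)}$ and $\tilde{\mathbf v}_{\mathbf T_V}$. Call it $\kappa_V$. If $\tilde{\mathbf v}=\mathbf v$ on $\mathbf T_V$, then Lemma 4(b) for $\mathcal G$ and Lemma 4(a) for $\mathcal M$ give (4).

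**Step 4: Construct the forest.** For a c-component $\mathbf K$ of $\mathcal M$, let $V_1\prec V_2\prec\cdots$ be the free vertices of $\mathbf A\setminus\mathbf K$ with $\mathbf K\subseteq\mathbf S_{V_i}$. If there are any, set $h(\mathbf K)=V_1$, which covers $\mathbf K$.

The sets $\mathbf S_{V_i}=\mathbf D_{V_i}$ are nested, so $V_i\in\mathbf S_{V_j}$ for $j>i$. Conversely, if a free $V\in\mathbf A\setminus\{V_i\}$ has $V_i\in\mathbf S_V$, then $\mathbf S_{V_i}\subseteq\mathbf S_V$, and $V$ appears later in the list. The heirs of $\mathbf K$ are therefore exactly $V_1,V_2,\ldots$. By Lemma 6(c), the sets $\mathbf T_V$ of Step 3 are those of Definition 3. This proves (3).

**(If)** Fix $(\mathcal M,h,\kappa)$. By Lemmas 5 and 7, some SCM induces $P$ and conforms to a diagram $\mathcal G_0$ over a canonical $\mathcal M_0$, with the c-components of $\mathcal P$.

Neither (3) nor the definition of an heir forest depends on how the circle components of non-free vertices are oriented. We may therefore assume that $\mathcal M$ and $\mathcal M_0$ differ only within circle components of free vertices.

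**Step 1: Reorient the free components.** Let $\mathcal G_1$ consist of $\mathcal M$ and the bidirected edges of $\mathcal G_0$. Consider an inducing path of $\mathcal G_1$ with an interior vertex. A free interior vertex would have two parents as its neighbors on the path. These would be the endpoints, so the vertex could not be an ancestor of either. Hence no interior vertex is free, and the path also occurs in $\mathcal G_0$.

A non-free vertex has the same descendants in both graphs. Indeed, a directed path entering a circle component can go directly to its last vertex in that component, by Lemma 1. The path under consideration is thus inducing in $\mathcal G_0$. Consequently, $\mathcal G_1$ is over $\mathcal M$.

**Step 2: Confound each c-component with its heirs.** Obtain $\mathcal G_2$ by adding a bidirected edge between every vertex of each $\mathbf K$ and every heir of $\mathbf K$. Suppose that an inducing path with endpoints $W,W'$ uses a new edge. Its bidirected edges form a subpath $\pi$, and $W,W'\in\pi\cup\mathrm{Pa}(\pi)$.

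Among the c-components of $\mathcal M$ meeting $\pi$, choose $\mathbf K^*$ with no heir on $\pi$. Each edge of $\pi$ stays within a c-component or joins one to an heir, and the heirs of any c-component form a chain. Moving along $\pi$ from $\mathbf K^*$ therefore reaches only $\mathbf K^*$ and c-components that have its vertex as an heir.

Since $\pi$ meets at least two c-components, $\mathbf K^*=\{V\}$ for a vertex $V$ covering all the others. Thus $W,W'\in\mathrm{Pa}(V)\cup\{V\}$. As $V$ is an ancestor of $W$ or $W'$, it must equal one of them. The endpoints are adjacent, so $\mathcal G_2$ is over $\mathcal M$.

**Step 3: Define the mechanisms.** Keep the mechanisms of the non-free vertices. Give each free vertex a fresh independent noise variable, and define their mechanisms in topological order.

- A free $V\notin\mathbf A$ uses its noise to sample from $P(\cdot\mid\mathbf v_{\mathrm{Pa}(V)})$.
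- A free $V\in\mathbf A$ also reads all exogenous inputs of the mechanisms in $\mathbf T_V$. It computes $t_X=f_X(\mathbf v,\mathbf U)$ for each $X\in\mathbf T_V$, which is possible because $\mathrm{Pa}(X)\subseteq\mathrm{Pa}(V)$. It then uses its own noise to sample from $\kappa_V(\cdot\mid\mathbf v_{\mathrm{Pa}(V)},\mathbf t)$.

An exogenous variable originating in $\mathbf K$ is now read only by its original readers and by heirs of $\mathbf K$. These vertices are pairwise joined by bidirected edges, so the SCM conforms to $\mathcal G_2$.

**Step 4: Compute the kernel.** On the event defining $q(\tilde{\mathbf v}\Vert\mathbf v)$, each free $V\in\mathbf A$ computes $\mathbf t=\tilde{\mathbf v}_{\mathbf T_V}$. That event is thus an intersection of independent events, one for each free vertex and one for each larger c-component. A free vertex contributes its factor $\kappa_V$ in (3).

For a larger c-component $\mathbf K$, put $\mathbf w=(\tilde{\mathbf v}_{\mathbf K},\mathbf v_{\mathbf V\setminus\mathbf K})$. By (T1), $\mathbf w=\mathbf v$ on $\mathrm{Pa}(\mathbf K\cap\mathbf A)$. Applying Lemma 4(b) to the original SCM on $\mathcal G_0[\mathbf A]$ gives

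$$
q_{\mathbf K\cap\mathbf A}(\tilde{\mathbf v}\Vert\mathbf v)=q_{\mathbf K\cap\mathbf A}(\mathbf w\Vert\mathbf w)=Q[\mathbf K](\mathbf w).
$$

The kernel is therefore (3).

Finally, repeat this computation over all of $\mathbf V$ with $\tilde{\mathbf v}=\mathbf v$. By (4) and Lemma 4, the result is $\prod_{\mathbf O}P(\mathbf v_{\mathbf O}\mid\mathbf v_{\prec\mathbf O})=P(\mathbf v)$. Hence the SCM is compatible. ∎

## References

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1997.

A. Bellot. Towards bounding causal effects under Markov equivalence. *UAI*, 2024. arXiv:2311.07259.

R. Cleve, P. Høyer, B. Toner and J. Watrous. Consequences and limits of nonlocal strategies. *IEEE Conference on Computational Complexity*, 2004.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

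R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics*, 43, 2016.

R. J. Evans. Latent-free equivalent mDAGs. arXiv:2209.06534, 2023.

M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

A. Jaber, Jiji Zhang and E. Bareinboim. Causal identification under Markov equivalence: Completeness results. *ICML*, 2019.

S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.

M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37, 2009.

C. F. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 80, 1990.

S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 65, 2003.

M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.

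T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.

T. S. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

J. M. Robins. The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies. In *Health Service Research Methodology: A Focus on AIDS*, 1989.

R. E. Tarjan and M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 13, 1984.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

Jiji Zhang. *Causal Inference and Reasoning in Causally Insufficient Systems*. PhD thesis, Carnegie Mellon University, 2006.

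Jiji Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

Jiji Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005. arXiv:1207.1419.

Junzhe Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.
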